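\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ynat}{y^{\mathrm{nat}}}
\newcommand{\Rnat}{R_{\mathrm{nat}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\regret}{\mathrm{Regret}}

\title{A Short Proof of the Optimal Rate\\ for Bandit Nonstochastic Control}
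\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit linear quadratic control, a learner steers a partially observed linear system against adversarial quadratic costs and sees only the value of each cost it pays. Sun, Newman and Hazan showed that regret $\tilde O(\sqrt T)$ is attainable under semi-adversarial perturbations, for known and unknown systems. We give a short, self-contained proof of this result, using a simpler controller. The proof rests on one inequality: the total cost is strongly convex in the whole sequence of controls. This removes the need for losses with memory, movement costs, self-concordant barriers, ellipsoidal sampling and concentration inequalities. The argument also allows fully adversarial perturbations, and lowers the dimension factor from $d_ud_y$ to $d_u\sqrt{d_y}$.
\end{abstract}

\section{Introduction}

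Linear quadratic control concerns a system
\begin{align}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t, \label{eq:lds}
\end{align}
with hidden state $x_t$, control $u_t\in\R^{d_u}$, observation $y_t\in\R^{d_y}$ and perturbations $w_t,e_t$. The controller pays $c_t(y_t,u_t)=y_t^\top Q_ty_t+u_t^\top R_tu_t$ in round $t$. In the classical LQG problem the noise is Gaussian and all matrices are given. Online nonstochastic control \citep{agarwal2019} measures performance by regret against the best policy in hindsight, which makes room for three harder features:
\begin{itemize}
\item An adversary chooses the costs and the perturbations.
\item Feedback is \emph{bandit}: the number $c_t(y_t,u_t)$ is revealed, while $Q_t$ and $R_t$ are not.
\item The matrices $A,B,C$ may be unknown.
\end{itemize}
The main result of \citet[Theorems 4.1 and 4.2]{sun2023} is an efficient controller with expected regret $\tilde{\mathcal O}(\frac{\beta_c}{\sigma_c}d_ud_y\sqrt T)$ for known and unknown stable systems. Here $\beta_c/\sigma_c$ is the condition number of the costs, and the perturbations must have a nondegenerate random part. Their proof and its successors \citep{suggala2024,sunlu2024} pass through bandit convex optimization with memory (BCO-M). Much of their length goes into showing that the policy and its sampling ellipsoid change slowly.

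\medskip
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
\centering Does the $\sqrt T$ rate have an elementary proof that \textbf{never bounds the movement of the policy}?
\end{minipage}}
\medskip

We give such a proof. Our Action Perturbation Controller (\texttt{APC}) adds a random vector of fixed length to each control, multiplies that vector by the next few costs to estimate a gradient, and takes a delayed Newton step. One argument covers known and unknown systems, and it invokes no result from the literature.

\citet{sun2023} state their theorems for their own controller, \texttt{EBPC}. We prove the same guarantee under the same assumptions and against the same policies (Corollary~\ref{cor:source}), but for \texttt{APC}. Changing the controller is part of the simplification. We do not reanalyze \texttt{EBPC} or its BCO-M subroutine.

\begin{table}[h]
\caption{Proofs of $\tilde O(\sqrt T)$ regret with bandit feedback and partial observation.}
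\begin{center}\small
\begin{tabular}{|c|c|c|c|}
\hline
Proof & Noise & Exploration & Reduces to\\ \hline
\citet{sun2023} & Semi-adversarial & changing ellipsoid of policies & BCO-M\\ \hline
\citet{suggala2024} & Adversarial & changing ellipsoid of policies & affine BCO-M\\ \hline
\citet{sunlu2024} & Adversarial & changing ellipsoid of policies & affine BCO-M\\ \hline
\textbf{Theorems \ref{thm:known}, \ref{thm:unknown}} & \textbf{Adversarial} & \textbf{fixed sphere of controls} & \textbf{least squares}\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Related work}

\paragraph{Bandit control.}
The first regret bounds are due to \citet{gradu2020} and \citet{cassel2020}. The latter reach $\tilde O(\sqrt T)$ for known, fully observed systems with stochastic noise. \citet{sun2023} combine a self-concordant barrier with delayed updates, and import their curvature, identification and comparator lemmas from \citet{ssh2020}. \citet{suggala2024} allow adversarial noise by a Newton method for losses with affine memory, and also treat estimated systems. \citet{sunlu2024} add a random update schedule to handle costs that are not quadratic. The rate under adversarial noise is therefore known, and our contribution is the proof.

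\paragraph{From memory to delay.}
Closest in design is \citet{foster2020}, who avoid movement costs by running interleaved copies of Online Newton Step \citep{hak2007}. Their reduction uses the Riccati equation and needs a known, fully observed system with known costs. \citet{mhaisen2024} and \citet{abdullah2026} convert memory into delay under full information. The ``credit gradient'' of the latter corresponds to our $\nabla_tJ$. What we add is to linearize in the controls and keep the quadratic remainder, which then pays for every error that bandit feedback and an unknown system create. Interleaving as a remedy for delay goes back to \citet{weinberger2002}, and building the Newton matrix from the observed signals follows \citet{simchowitz2020}.

\paragraph{Exploration and unknown systems.}
The one-point gradient estimator is that of \citet{flaxman2005}. Perturbing the control instead of the policy is an idea of \citet{ghai2023}, who obtain $\tilde O(T^{2/3})$ regret for smooth costs. From \citet{ssh2020} we take the policy class and two ideas: correcting the comparator inside a larger class, and absorbing model error into a negative quadratic term. We identify the system by correlating outputs with random inputs, as in \citet{hks2020}.

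\subsection{Notation and organization}

\paragraph{Notation.}
A \emph{signal} is a sequence of vectors $v=(v_1,\dots,v_T)$, with $v_t=0$ for $t\le0$. We write $\|v\|^2=\sum_t\|v_t\|^2$ and $\|v\|_\infty=\max_t\|v_t\|$, where vector norms are Euclidean. The gradient in the block $v_t$ is $\nabla_t$. A \emph{filter} is a sequence of matrices $F=(F^{[i]})_{i\ge0}$, acting by $(Fv)_t=\sum_iF^{[i]}v_{t-i}$. Products of filters are compositions. With $\|F\|_1=\sum_i\|F^{[i]}\|_\op$, the triangle inequality gives
\[
\|FF'\|_1\le\|F\|_1\|F'\|_1,\qquad \|Fv\|\le\|F\|_1\|v\|,\qquad \|Fv\|_\infty\le\|F\|_1\|v\|_\infty .
\]
The symbol $\lesssim$ hides a universal polynomial in $\log T$ and the parameters $H,R,R_G,\Rnat$ of Section~\ref{sec:problem}. It hides no other dependence on the dimensions or the costs.

\paragraph{Organization.}
Section~\ref{sec:problem} sets up the problem and the key inequality. Section~\ref{sec:ons} presents the online subroutine, and Section~\ref{sec:control} the controller and its guarantees. The appendices contain the complete proofs.

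\section{The Bandit Control Problem}\label{sec:problem}

In each round $t\le T$ the learner sees $y_t$, chooses $u_t$, and is told $c_t(y_t,u_t)$.

\begin{definition}[Nature's $y$ and the Markov operator]
The signal $\ynat$ is the output of \eqref{eq:lds} when every control is zero. The filter $G$ has $G^{[0]}=0$ and $G^{[i]}=CA^{i-1}B$ for $i\ge1$.
\end{definition}

By linearity, a control signal $u$ produces the observations $y=\ynat+Gu$. Its total cost is
\[
J(u)=\sum_{t=1}^Tc_t\big((\ynat+Gu)_t,\,u_t\big).
\]

\subsection{Assumptions}

\begin{assumption}[Stability]\label{as:stable}
$\|G\|_1\le R_G$, and the integer $H\ge1$ satisfies $\sum_{i\ge H}\|G^{[i]}\|_\op\le R_G/T$.
\end{assumption}
If $A$ has spectral radius below one, then $G^{[i]}$ decays geometrically and $H=O(\log T)$ suffices.

\begin{assumption}[Noise]\label{as:noise}
$\|\ynat\|_\infty\le\Rnat$.
\end{assumption}

\begin{assumption}[Costs]\label{as:cost}
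The cost matrices are symmetric, with $0\preceq Q_t\preceq\beta I$ and $\sigma I\preceq R_t\preceq\beta I$ for some $\sigma>0$.
\end{assumption}

\begin{assumption}[Adversary]\label{as:adv}
The costs and perturbations are fixed before the first round.
\end{assumption}
Random perturbations are covered by conditioning on them; see Corollary~\ref{cor:source}.

\subsection{The policy class}

\begin{definition}[Disturbance response controllers]
$\M(H,R)$ is the set of filters $M$ of $d_u\times d_y$ matrices with $\|M\|_1\le R$ and $M^{[i]}=0$ for $i\ge H$. The policy $M$ plays the signal $M\ynat$.
\end{definition}

A learner who plays $u$ has
\[
\regret_T=J(u)-\min_{M\in\M(H,R)}J(M\ynat).
\]
We fix a minimizer $M^\star$ and put $u^\star=M^\star\ynat$. Neither depends on the learner's randomness.

\subsection{Approach and technical challenges}

Since $y$ is affine in $u$, Assumption~\ref{as:cost} makes $J(u)-\sigma\|u\|^2$ convex. Hence, however $u$ was produced,
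\begin{align}
\regret_T=J(u)-J(u^\star)\le\sum_{t=1}^T\Big(\langle\nabla_tJ(u),u_t-u^\star_t\rangle-\sigma\|u_t-u_t^\star\|^2\Big).\label{eq:key}
\end{align}
The $t$-th term compares only the two controls of round $t$. The dynamics enter through $\nabla_tJ(u)$, which an online algorithm can treat as an arbitrary vector. Consecutive policies therefore need not be close. The negative term provides curvature without any randomness in the noise. It also means that a gradient error of size $\gamma$ costs about $\gamma^2/\sigma$ per round.

By stability, $\nabla_tJ(u)$ is essentially the gradient of the next $H$ costs. Perturbing $u_t$ by a random vector of length $\delta$ estimates it with bias of order $\delta$ and norm of order $1/\delta$. The regret is then of order $\delta^2T+\delta^{-2}$, which is $\sqrt T$ at $\delta=T^{-1/4}$.

A model with error $\eps$ brings two further difficulties. The perturbation feeds back into later controls, and $u^\star$ is defined through a signal that the learner cannot compute. Lemmas~\ref{lem:grad} and~\ref{lem:comp} let us charge both to the same negative term, at a cost of order $\eps^2T$.

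\section{Online Least Squares with Delay}\label{sec:ons}

\subsection{Setting}

Let $\K$ be a closed convex set of $d\times n$ matrices containing $0$. In round $t$ the learner outputs $M_t\in\K$. Before round $t+m$ it receives a feature $\phi_t\in\R^n$ and a vector $g_t\in\R^d$, which may depend on its outputs in any way. For $V\succ0$, let $\|X\|_V^2=\operatorname{tr}(XVX^\top)$, and let $\Pi^V_\K$ be the projection onto $\K$ in this norm.

\subsection{Algorithm and regret guarantee}

Algorithm~\ref{alg:ons} runs a separate Newton iteration on each residue class modulo $m$.

\begin{algorithm}[h]
\caption{Online Newton step with delay (\texttt{ONS-D})}\label{alg:ons}
\begin{algorithmic}[1]
\STATE Input: set $\K$, delay $m$, step size $\eta$. Put $M_1=\dots=M_m=0$ and $V_t=I$ for $t\le0$.
\FOR{$t=1,\dots,T$, once $(\phi_t,g_t)$ is available}
\STATE $V_t=V_{t-m}+\phi_t\phi_t^\top$ and $M_{t+m}=\Pi_\K^{V_t}\big(M_t-\eta\,g_t\phi_t^\top V_t^{-1}\big)$.
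\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\texttt{ONS-D} regret]\label{lem:ons}
Suppose $\|g_t\|\le\Gamma$ and $\|\phi_t\|\le\Phi$ for all $t$. For any $M\in\K$, the vectors $a_t=(M_t-M)\phi_t$ satisfy
\[
\sum_{t=1}^T\Big(\langle g_t,a_t\rangle-\frac{\|a_t\|^2}{2\eta}\Big)\le\frac{m}{2\eta}\|M\|_F^2+\frac{\eta}{2}\,mn\,\Gamma^2\log(1+T\Phi^2).
\]
\end{lemma}

This is the standard bound for online least squares. We prove it in Appendix~\ref{app:ons}.

\section{The Controller: Known and Unknown Systems}\label{sec:control}

Algorithm~\ref{alg:apc} takes a model $\hat G$ with $\hat G^{[0]}=0$, and starts after $T_0\ge0$ warm-up rounds. It works in $\K=\M(3H,2R)$, whose elements we view as $d_u\times 3Hd_y$ matrices $[M^{[0]}\ \cdots\ M^{[3H-1]}]$. For every $t\ge1$, including the warm-up rounds, define
\begin{align*}
\hat y_t&=\text{the projection of }y_t-(\hat Gu)_t\text{ onto the centered ball of radius }\Rnat+1,\\
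\phi_t&=(\hat y_t,\hat y_{t-1},\dots,\hat y_{t-3H+1})\in\R^{3Hd_y},\\
W_t&=\{t,\dots,\min(t+H-1,T)\}.
\end{align*}
Then $M\phi_t=(M\hat y)_t$ for $M\in\K$.

\begin{algorithm}[h]
\caption{Action Perturbation Controller (\texttt{APC})}\label{alg:apc}
\begin{algorithmic}[1]
\STATE Input: $T,H,R,\Rnat,\sigma$, model $\hat G$, warm-up length $T_0$, radius $\delta\in(0,1]$.
\STATE Start \texttt{ONS-D} on $\K$ with $m=2H$ and $\eta=2/\sigma$. For $t\le T_0$, feed it $(\phi_t,g_t)$ with $g_t=0$.
\FOR{$t=T_0+1,\dots,T$}
\STATE Draw $\xi_t$ independently and uniformly from the sphere of radius $\delta$ in $\R^{d_u}$.
\STATE Observe $y_t$ and play $u_t=M_t\phi_t+\xi_t$.
\STATE When the rounds of $W_t$ are over, feed $(\phi_t,g_t)$ to \texttt{ONS-D}, where
\[
g_t=\frac{d_u}{\delta^2}\,\xi_t\sum_{s\in W_t}c_s(y_s,u_s).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Apart from linear algebra, a round takes one convex projection in dimension $3Hd_ud_y$.

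\begin{remark}[Delay]\label{rmk:delay}
$M_s$ uses only the pairs $(\phi_r,g_r)$ with $r\le s-2H$. Given $\hat G$, it is therefore determined by the rounds before $s-H$.
\end{remark}

\begin{proposition}[Regret with a given model]\label{prop:main}
Let Assumptions~\ref{as:stable}--\ref{as:adv} hold. Fix $T_0\le T$ warm-up controls of norm at most $1$. Fix a model $\hat G$ whose error $\Delta=G-\hat G$ has $\Delta^{[0]}=0$ and $\sum_{i\ge H}\|\Delta^{[i]}\|_\op\le R_G/T$, and put $\eps=\|\Delta\|_1$. Then \texttt{APC} satisfies
\[
\E[\regret_T]\lesssim\frac{\beta^2}{\sigma}\Big(T_0+(\delta^2+\eps^2)T+\frac{d_u^2d_y}{\delta^2}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:main}. For the theorems below we set
\[
\delta^2=d_u\sqrt{d_y/T},\qquad N=\lceil d_u\sqrt T\rceil .
\]
If $\delta>1$ or $NH>T$, then $T\lesssim d_u\sqrt{d_yT}$. In that case the controller simply plays zero, and its regret of at most $\beta\Rnat^2T$ meets the stated bounds. So we assume $\delta\le1$ and $NH\le T$.

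\subsection{Known systems}

Taking $\eps=0$ and $T_0=0$ in Proposition~\ref{prop:main} gives the first theorem.

\begin{theorem}[Known system]\label{thm:known}
Under Assumptions~\ref{as:stable}--\ref{as:adv}, \texttt{APC} with $\hat G=G$ and $T_0=0$ satisfies
\[
\E[\regret_T]\lesssim\frac{\beta^2}{\sigma}\,d_u\sqrt{d_yT}.
\]
\end{theorem}

\subsection{Unknown systems: estimation by impulses}

Proposition~\ref{prop:main} holds for every $\eps$, and \texttt{APC} is not told $\eps$. A bound on $\E[\eps^2]$ is thus all we need from the estimation phase.

\begin{algorithm}[h]
\caption{System estimation by spaced impulses}\label{alg:est}
\begin{algorithmic}[1]
\STATE For $k=0,\dots,N-1$, play an independent uniform unit vector $\zeta_k$ in round $kH+1$, and play $0$ in the next $H-1$ rounds.
\STATE Return $\hat G^{[i]}=\frac{d_u}{N}\sum_{k=0}^{N-1}y_{kH+1+i}\,\zeta_k^\top$ for $1\le i<H$, and $\hat G^{[i]}=0$ for all other $i$.
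\end{algorithmic}
\end{algorithm}

\begin{theorem}[Unknown system]\label{thm:unknown}
Under Assumptions~\ref{as:stable}--\ref{as:adv}, Algorithm~\ref{alg:est} followed by \texttt{APC} with $T_0=NH$ satisfies
\[
\E[\regret_T]\lesssim\frac{\beta^2}{\sigma}\,d_u\sqrt{d_yT}.
\]
\end{theorem}

\begin{corollary}[The guarantee of Sun, Newman and Hazan]\label{cor:source}
Let the system be stable, with $H=\mathrm{poly}(\log T)$ as in Assumption~\ref{as:stable}. Let the perturbations be sums of an oblivious adversarial part and a random part independent of the learner's randomness, with $\|\ynat\|_\infty\le\Rnat$. Let the costs be oblivious, with $\sigma_cI\preceq Q_t,R_t\preceq\beta_cI$ and
\[
|c_t(z)-c_t(z')|\le L_c\max(\|z\|,\|z'\|)\,\|z-z'\|\qquad\text{for all }z,z'\in\R^{d_y+d_u}.
\]
Then, for known and unknown systems, the controllers above satisfy
\[
\E[\regret_T]\lesssim L_c\,\frac{\beta_c}{\sigma_c}\,d_u\sqrt{d_yT}=\tilde{\mathcal O}\Big(\frac{\beta_cd_ud_y}{\sigma_c}\sqrt T\Big).
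\]
The expectation is over all randomness, and the minimum over policies is inside it.
\end{corollary}

As in \citet{sun2023}, $\tilde{\mathcal O}$ hides logarithms and the natural parameters $L_c,R,R_G,\Rnat$. Theorem~\ref{thm:unknown} and the corollary are proved in Appendix~\ref{app:unknown}.

\section{Discussion and conclusion}

The $\tilde O(\sqrt T)$ rate for bandit linear quadratic control follows from strong convexity of the total cost in the controls, a one-point gradient estimate, and online least squares. The proof uses no randomness in the perturbations and no positive lower bound on $Q_t$.

Two questions remain. We have not optimized the powers of $H$, and it would be useful to know whether a single Newton iteration can replace the $2H$ interleaved ones in an equally short proof. We also do not know whether the factor $d_u\sqrt{d_y}$ is optimal in this setting.

\appendix

\section{Proof of the \texttt{ONS-D} Regret Guarantee}\label{app:ons}

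\begin{proof}[Proof of Lemma~\ref{lem:ons}]
Projection onto $\K$ does not increase the distance to $M$. Expanding the square and using $V_t=V_{t-m}+\phi_t\phi_t^\top$,
\[
\|M_{t+m}-M\|_{V_t}^2\le\|M_t-M\|_{V_{t-m}}^2+\|a_t\|^2-2\eta\langle g_t,a_t\rangle+\eta^2\Gamma^2\,\phi_t^\top V_t^{-1}\phi_t .
\]
Also
\[
\phi_t^\top V_t^{-1}\phi_t=1-\frac{\det V_{t-m}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-m}}.
\]
The distances and the logarithms telescope along each of the $m$ residue classes. Each class starts from the squared distance $\|M\|_F^2$ and ends with $\det V_t\le(1+T\Phi^2)^n$. Sum over the classes and divide by $2\eta$.
\end{proof}

\section{Proof of the \texttt{APC} Regret Guarantee for a Given Model}\label{app:main}

We work under the hypotheses of Proposition~\ref{prop:main}.

\subsection{Normalization and norm bounds}

Dividing the costs and $\sigma$ by $\beta$ leaves $\eta g_t$, and hence the controls, unchanged. So we may assume $\beta=1$ and $\sigma\le1$. For $t\le T_0$ we have $M_t=0$ and we put $\xi_t=u_t$. Then $u_t=M_t\phi_t+\xi_t$ with $\|\xi_t\|\le1$ in every round, and
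\[
\|u\|_\infty\le U:=2R(\Rnat+1)+1 .
\]
It follows that $\|y\|_\infty\lesssim1$, each cost is $\lesssim1$, $\|g_t\|\lesssim d_u/\delta$, and $\regret_T\lesssim T$. The last bound proves the proposition when $\eps>1/U$. Assume from now on that $\eps\le1/U$. Then $y-\hat Gu=\ynat+\Delta u$ stays in the ball of radius $\Rnat+1$, so
\begin{align}
\hat y=\ynat+\Delta u,\qquad 2R\eps\le1. \label{eq:yhat}
\end{align}
These facts hold for all values of the $\xi_t$ in the unit ball, not only for those on the sphere.

\subsection{Gradient estimator}

Let $J_t(v)=\sum_{s\in W_t}c_s((\ynat+Gv)_s,v_s)$ be the cost of a control signal $v$ over the window $W_t$. For $r\in W_t$,
\[
\nabla_rJ_t(v)=2R_rv_r+2\sum_{s\in W_t,\ s>r}(G^{[s-r]})^\top Q_s(\ynat+Gv)_s .
\]
The gradient $\nabla_rJ(v)$ is the same expression summed over all $r<s\le T$. By Assumption~\ref{as:stable}, whenever $\|v\|_\infty,\|v'\|_\infty\le U$,
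\begin{equation}\label{eq:reg}
\begin{gathered}
\|\nabla_rJ_t(v)\|\lesssim1,\qquad \|\nabla_tJ(v)-\nabla_tJ_t(v)\|\lesssim1/T,\\
\|\nabla_tJ_t(v)-\nabla_tJ_t(v')\|\lesssim\max_{s<t+H}\|v_s-v'_s\|.
\end{gathered}
\end{equation}

\begin{lemma}[Bias]\label{lem:grad}
For $t>T_0$, let $\bar g_t=\E[g_t\mid(\xi_s)_{s\ne t}]$. Then, for every outcome,
\[
\|\bar g_t-\nabla_tJ(u)\|\lesssim\delta+\eps+1/T .
\]
\end{lemma}

\begin{proof}
Fix $\xi_s$ for $s\ne t$. For $\|z\|\le\delta$, let $u(z)$ be the controls played when $\xi_t=z$, and put $p=u(z)-u(0)$. The rounds before $t$ do not depend on $z$. By Remark~\ref{rmk:delay}, neither does $M_s$ for $s\in W_t$. So \eqref{eq:yhat} gives
\[
p_s=0\quad(s<t),\qquad p_t=z,\qquad p_s=\sum_jM_s^{[j]}(\Delta p)_{s-j}\quad(s\in W_t,\ s>t).
\]
Since $\Delta^{[0]}=0$, the last sum is linear in $(p_r)_{r<s}$ and has norm at most $2R\eps\max_{r<s}\|p_r\|$. By induction, $p_s=P_sz$ on $W_t$ for matrices with $P_t=I$ and $\|P_s\|_\op\le2R\eps\le1$ for $s>t$.

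Thus $q(z)=J_t(u(z))$ is a quadratic polynomial. The vector $\xi_t$ is symmetric with covariance $(\delta^2/d_u)I$, so only the linear part of $q$ contributes to $\E_{\xi_t}[q(\xi_t)\xi_t]$:
\[
\bar g_t=\frac{d_u}{\delta^2}\,\E_{\xi_t}[q(\xi_t)\xi_t]=\nabla q(0)=\nabla_tJ_t(u(0))+\sum_{s\in W_t,\ s>t}P_s^\top\nabla_sJ_t(u(0)).
\]
By \eqref{eq:reg}, the sum has norm $\lesssim\eps$. The controls actually played, $u=u(\xi_t)$, satisfy $\|u_s-u_s(0)\|\le\delta$ for $s<t+H$. So \eqref{eq:reg} also gives $\|\nabla_tJ_t(u(0))-\nabla_tJ(u)\|\lesssim\delta+1/T$.
\end{proof}

\subsection{The comparator}

For a known system the next lemma is trivial, with $\widetilde M=M^\star$ and $b=0$.

\begin{lemma}[Corrected comparator]\label{lem:comp}
There is $\widetilde M\in\K$, depending only on $M^\star$ and $\Delta$, such that $b=\widetilde M\hat y-u^\star$ satisfies
\[
\|b\|\lesssim\eps\|u-u^\star\|+(\eps^2+1/T)\sqrt T .
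\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0$ keeps the lags below $H$ and $\|\Delta_1\|_1\le R_G/T$. Let $\widetilde M=M^\star-M^\star\Delta_0M^\star$. Its lags are below $3H$ and $\|\widetilde M\|_1\le R+R^2\eps\le2R$, so $\widetilde M\in\K$.

Put $S=M^\star\Delta$. Then $\widetilde M=(I-S)M^\star+M^\star\Delta_1M^\star$, and $M^\star\hat y=u^\star+Su$ by \eqref{eq:yhat}. Hence
\[
b=S(u-u^\star)-S^2u+M^\star\Delta_1M^\star\hat y .
\]
The claim follows from $\|S\|_1\le R\eps$ and $\|u\|,\|\hat y\|\lesssim\sqrt T$.
\end{proof}

\subsection{Regret analysis}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $\bar g_t=0$ for $t\le T_0$, and let
\[
a_t=(M_t-\widetilde M)\phi_t,\qquad D=\|u-u^\star\|,\qquad \Err=1+T_0+(\delta^2+\eps^2)T .
\]
Then $u-u^\star=a+\xi+b$, with $D\lesssim\sqrt T$ and $\|\xi\|^2\le\Err$. By \eqref{eq:reg}, $\|\nabla_tJ(u)\|\lesssim1$ in every round. Lemma~\ref{lem:grad} therefore gives
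\[
\|\nabla J(u)-\bar g\|\lesssim\sqrt\Err,\qquad\|\bar g\|\lesssim\sqrt T,
\]
and Lemma~\ref{lem:comp} then gives
\[
\|\xi+b\|^2\lesssim\Err,\qquad|\langle\bar g,b\rangle|\lesssim\sqrt\Err\,D+\Err .
\]
Insert these bounds into \eqref{eq:key}. For some deterministic $\kappa,\kappa'\lesssim1$,
\begin{align*}
\regret_T&\le\langle\bar g,a+\xi\rangle+\langle\bar g,b\rangle+\langle\nabla J(u)-\bar g,\,u-u^\star\rangle-\sigma D^2\\
&\le\langle\bar g,a+\xi\rangle+\kappa\sqrt\Err\,D+\kappa\Err-\sigma D^2\\
&\le\langle\bar g,a+\xi\rangle-\frac\sigma4\|a\|^2+\frac{\kappa'\Err}{\sigma}.
\end{align*}
The last step uses $\kappa\sqrt\Err D\le\frac\sigma2D^2+\frac{\kappa^2\Err}{2\sigma}$, then $D^2\ge\frac12\|a\|^2-\|\xi+b\|^2$, and $\sigma\le1$.

For $t>T_0$, both $\bar g_t$ and $a_t$ are functions of $(\xi_s)_{s\ne t}$, since $\widetilde M$ is deterministic and $M_t,\phi_t$ depend only on earlier perturbations. Therefore
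\[
\E\langle\bar g_t,\xi_t\rangle=0,\qquad\E\langle\bar g_t,a_t\rangle=\E\langle g_t,a_t\rangle .
\]
Both identities also hold for $t\le T_0$, where $g_t=\bar g_t=0$. Consequently
\[
\E[\regret_T]\le\E\sum_{t=1}^T\Big(\langle g_t,a_t\rangle-\frac\sigma4\|a_t\|^2\Big)+\frac{\kappa'\Err}{\sigma}.
\]
Apply Lemma~\ref{lem:ons} with $M=\widetilde M$, $\eta=2/\sigma$, $m=2H$ and $n=3Hd_y$. We have $\Gamma\lesssim d_u/\delta$, $\Phi\lesssim1$ and $\|\widetilde M\|_F^2\le4R^2d_y$, so the sum is $\lesssim d_u^2d_y/(\sigma\delta^2)$ for every outcome. This term also absorbs the summand $1$ in $\Err$.
\end{proof}

\section{Proof of the Regret Guarantee for Unknown Systems}\label{app:unknown}

\subsection{Estimation error and regret}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
During the warm-up, $\|y_t\|\le\Rnat+R_G$. Fix $1\le i<H$ and let $X_k=d_u\,y_{kH+1+i}\,\zeta_k^\top$, so that $\|X_k\|_F\lesssim d_u$. The observation $y_{kH+1+i}$ equals $G^{[i]}\zeta_k$ plus a vector determined by $\zeta_0,\dots,\zeta_{k-1}$. Since $\zeta_k$ has mean zero and covariance $I/d_u$,
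\[
\E[X_k\mid\zeta_0,\dots,\zeta_{k-1}]=G^{[i]} .
\]
The differences $X_k-G^{[i]}$ are thus orthogonal, and each has second moment at most $\E\|X_k\|_F^2$. Hence $\E\|\Delta^{[i]}\|_F^2\lesssim d_u^2/N$.

Moreover $\Delta^{[0]}=0$ and $\Delta^{[i]}=G^{[i]}$ for $i\ge H$. So $\hat G$ always meets the hypothesis of Proposition~\ref{prop:main}, and $\eps\le\sum_{i<H}\|\Delta^{[i]}\|_F+R_G/T$. By Cauchy--Schwarz, $\E[\eps^2]\lesssim d_u^2/N+1/T^2$. Apply the proposition conditionally on the warm-up and average:
\[
\E[\regret_T]\lesssim\frac{\beta^2}{\sigma}\Big(N+\frac{d_u^2T}{N}+\delta^2T+\frac{d_u^2d_y}{\delta^2}\Big)\lesssim\frac{\beta^2}{\sigma}\,d_u\sqrt{d_yT}.\qedhere
\]
\end{proof}

\subsection{The semi-adversarial statement}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Taking $z'=0$ in the Lipschitz condition shows that $Q_t,R_t\preceq L_cI$. So Assumption~\ref{as:cost} holds with $\sigma=\sigma_c$ and $\beta=\min(\beta_c,L_c)$, and $\beta^2/\sigma\le L_c\beta_c/\sigma_c$.

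Now condition on the entire perturbation sequence. This leaves the law of the learner's randomness unchanged, and Assumptions~\ref{as:noise} and~\ref{as:adv} hold. Theorems~\ref{thm:known} and~\ref{thm:unknown} bound the conditional expected regret against the best policy for that sequence, by a quantity that does not depend on the sequence. Averaging over the perturbations completes the proof.
\end{proof}

\end{document}
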